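# The price of a sharp oracle inequality in estimating a misspecified sparse precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai (2024) stated an oracle inequality for the tempered horseshoe posterior when the true precision matrix is not sparse, and left open whether a sharp one holds. We answer this question for the squared Frobenius loss, over all estimators. The data are $n$ Gaussian vectors of dimension $p$, and the true precision matrix has eigenvalues in a fixed interval $[1/\varepsilon_0,\varepsilon_0]$. The oracle chooses among such matrices with unit diagonal and at most $s$ edges, where $s<n<p$. If $p\ge n^{1+\epsilon}$, the smallest remainder compatible with leading constant one is of order $s$, which is achieved by ignoring the data. If $s\log p\le n$ and $\log^2(p/n)\gg\log\log n$, the smallest remainder is
$$
\frac sn\exp\Big[(1+o(1))\min\Big\{\frac{\log^2(p/n)}{\kappa},\ \log n\Big\}\Big],\qquad \kappa=2\log\frac{\varepsilon_0+1}{\varepsilon_0-1}.
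$$
If $s\log p\le n$ and $p=O(n)$, a sharp inequality holds with the usual remainder $s\log p/n$. The estimator behind the upper bounds is not computationally efficient.

## 1 Introduction

The zeros of a precision matrix encode the conditional independences of a Gaussian vector. When the dimension $p$ exceeds the sample size $n$, most estimators assume that nearly all entries vanish. Examples are the graphical lasso (Friedman et al., 2008), CLIME (Cai et al., 2011) and the graphical horseshoe (Li et al., 2019). Exact sparsity is seldom credible, so one would like an estimator to do as well as the best sparse approximation of the truth.

Mai (2024, Corollary 3.4) states a result of this kind for the tempered horseshoe posterior and its mean. It has the form
$$
\mathbb E\|\hat\Omega-\Omega_0\|_2^2\le C_\alpha\min_{\Omega\in\mathcal S(s,\varepsilon_0)}\|\Omega-\Omega_0\|_2^2+C'_\alpha\,\frac{s\log(p/s)}n. \tag{1}
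$$
Here $\|\cdot\|_2$ is the Frobenius norm, $\alpha$ is the tempering parameter, and $\mathcal S(s,\varepsilon_0)$ is a class of well-conditioned matrices with at most $s$ edges. That paper closes by asking for a sharp oracle inequality. We take "sharp" in its usual sense, with the same loss on both sides and leading constant one, and we keep the loss of (1).

Oracle inequalities for Gaussian graphical models are available for prediction loss (Giraud, 2008) and for Kullback–Leibler loss (Liu, 2015). For those losses, the difference between the risks of two candidates is affine in the covariance matrix and has an unbiased estimate. For the Frobenius loss it is affine in the inverse covariance matrix, while the sample covariance is singular.

The closest earlier work concerns scalar functionals of that inverse. Eldan (2015) and Ren et al. (2015) give lower bounds for single entries. For the explained variance in dense regression, Verzelen and Gassiat (2018) prove an impossibility result, and Kong and Valiant (2018) relate the sample complexity to polynomial approximation. Hong et al. (2026) and Lu (2026) study quadratic forms and linear functionals without sparsity when $p>n$. Such lower bounds do not decide the present question. An estimator may output a dense matrix, and what it gains outside the oracle's support may pay for what it loses on that support.

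This paper determines the outcome of that trade. We assume throughout that the truth has bounded spectrum and that $s<n<p$.

- When $p\ge n^{1+\epsilon}$, no estimator satisfies (1) with leading constant close to one and remainder $o(s)$. In particular, no choice of prior or temperature achieves this.
- When $p=O(n)$ and $s\log p\le n$, the gain does pay for the loss, and a sharp inequality holds with remainder of order $s\log p/n$.
- In between, still with $s\log p\le n$, the optimal remainder grows faster than every power of $p/n$ until it reaches $sn^{-o(1)}$. We find the exact constant in its exponent.

No result of Mai (2024) is used in the proofs.

Section 2 sets out the problem and our estimator. Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2 Problem and method

**Notation.** For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|A\|_2$ is the Frobenius norm, and $\|A\|_{\rm op}$ is the operator norm. For symmetric $M$, put $|M|=(M^2)^{1/2}$. The Kullback–Leibler divergence is $\mathcal K$, and $P_\Omega=\mathcal N(0,\Omega^{-1})$. The Chebyshev polynomial of degree $k$ is $T_k$. Positive constants $c,C$ depend only on $\varepsilon_0$ and may change from line to line.

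### 2.1 Model

Fix $\varepsilon_0>1$ and integers $1\le s<n<p$. The rows of $Y\in\mathbb R^{n\times p}$ are independent with law $P_{\Omega_0}$, and $\Sigma_0=\Omega_0^{-1}$. The truth belongs to
$$
\mathcal M=\{\Omega=\Omega^\top:\ \varepsilon_0^{-1}I\preceq\Omega\preceq\varepsilon_0I\}.
$$
As in Mai (2024), the sparse model has unit diagonal:
$$
\mathcal S=\mathcal S(s,\varepsilon_0)=\Big\{\Omega\in\mathcal M:\ \omega_{ii}=1\text{ for all }i,\ \sum_{i<j}\mathbf 1_{(\omega_{ij}\ne0)}\le s\Big\}.
$$
Define the approximation error and the minimax regret by
$$
\mathcal A(\Omega_0)=\min_{\Omega\in\mathcal S}\|\Omega-\Omega_0\|_2^2,\qquad
\mathcal R=\inf_{\hat\Omega}\sup_{\Omega_0\in\mathcal M}\Big\{\mathbb E\|\hat\Omega-\Omega_0\|_2^2-\mathcal A(\Omega_0)\Big\}.
$$
Thus $\mathcal R$ is the smallest possible remainder in a sharp oracle inequality. The infimum is over all estimators, which may be dense and may depend on $s$ and $\varepsilon_0$. By Jensen's inequality, lower bounds also apply to the posterior risk $\mathbb E\int\|\Omega-\Omega_0\|_2^2\,\Pi(\mathrm d\Omega\mid Y)$ of any data-dependent distribution $\Pi$.

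The identity differs from a member of $\mathcal S$ in at most $2s$ entries. The estimator $\hat\Omega=I$ therefore gives
$$
\mathcal R\le2\varepsilon_0^2s. \tag{2}
$$
We write
$$
\gamma=\frac pn,\qquad\rho=\frac{\varepsilon_0-1}{\varepsilon_0+1},\qquad\kappa=2\log\frac1\rho .
$$

### 2.2 Method

The following estimator shows how tight the lower bound is. It depends on an integer $1\le k\le n/4$.

Let $\mathcal N\subset\mathcal S$ be a $p^{-2}$-net for $\|\cdot\|_2$ with at least two points. A volume bound on each support allows $\log|\mathcal N|\le Cs\log p$. Let
$$
\mathcal N_2=\{(K+K')/2:K,K'\in\mathcal N\}.
$$
Let $\mathcal U$ consist of the matrices $M=(K'-K)/\|K'-K\|_2$, for distinct $K'\in\mathcal N$ and $K\in\mathcal N_2$, together with their absolute values $|M|$. Define the seminorm
$$
|B|_*=\max\big\{|\langle N,B\rangle|:\ N\in\{M,KM,MK,KMK\},\ M\in\mathcal U,\ K\in\mathcal N_2\big\}.
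$$
For $K\in\mathcal N_2$ and $\Omega\in\mathcal M$, put
$$
G_K(\Omega)=(I-K\Omega^{-1})(I-\Omega^{-1}K),\qquad h_K(\Omega)=\max_{M\in\mathcal U}\langle|M|,G_K(\Omega)\rangle .
$$

Form sample covariance matrices $S_1,\dots,S_{k+1}$ from disjoint groups of $n'=\lfloor n/(2k+2)\rfloor$ rows. Form $S_0$ from the remaining rows, of which there are at least $n/2$.

1. **Fit the moments.** Let $\Omega'$ be a measurable minimizer over $\Omega\in\mathcal M$ of $\max_{1\le j\le k+1}|S_1\cdots S_j-\Omega^{-j}|_*$.
2. **Choose a sparse matrix.** Let $K_1$ be a point of $\mathcal N$ nearest to $\Omega'$. Let $\hat K$ minimize $\|\Omega'-K\|_2^2+\frac12\|K-K_1\|_2^2$ over $K\in\mathcal N_2$.
3. **Add a dense correction.** Let $\hat h=h_{\hat K}(\Omega')$, attained at a positive semidefinite $\hat M\in\mathcal U$. Let $\hat\Omega_k$ be the Frobenius projection onto $\mathcal M$ of
$$
\hat K+\frac{\hat h}{10\varepsilon_0^5\gamma}\,\hat M(I-\hat KS_0).
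$$

Step 1 follows the use of unbiased moment estimates in Kong and Valiant (2018). Its analysis expands around a pilot matrix, in the spirit of Robins et al. (2008). Step 2 is a variant of the star and midpoint rules for aggregation (Audibert, 2007; Kanade et al., 2024). Step 3 is what produces leading constant one. The quantity $h_{\hat K}$ bounds the bias of the first two steps, and it also measures how much a dense correction can gain.

## 3 Results

### 3.1 A lower bound for all estimators

**Theorem 1.** *There are constants $c,C>0$ such that the following holds for every integer $k\ge1$ with $k^8\rho^{-2k}\le c\gamma$. For every estimator $\hat\Omega$ there is $\Omega_0\in\mathcal M$ with $\mathcal A(\Omega_0)\le Cks$ and*
$$
\mathbb E\|\hat\Omega-\Omega_0\|_2^2\ \ge\ \mathcal A(\Omega_0)+cs\,\min\Big\{\Big(\frac ck\Big)^k\frac{\gamma^{k-1}}n,\ \frac{\rho^{2k}}{k^6}\Big\}.
$$

The hard instances are sparse matrices plus dense perturbations of rank $O(ks)$. The perturbation hides the signs of the sparse part. At the same time, its conditional mean given the data is small, so estimating it brings almost no gain.

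Hiding the signs is a form of moment matching, an idea used by Lepski et al. (1999), Cai and Low (2011) and, for covariance spectra, Kong and Valiant (2018). We implement it with a prior whose marginal likelihood is explicit and strongly log-concave. This lets $k$ grow and gives control of the conditional mean.

The matrix $\Omega_0$ in Theorem 1 need not have unit diagonal. Imposing one changes only the value of $\rho$.

**Proposition 1.** *Let $s\ge2$. Theorem 1 holds with $\Omega_0$ of unit diagonal if $\rho$ is replaced by $\bar\rho=(1-\varepsilon_0^{-1})^2/16$.*

### 3.2 Upper bounds

**Theorem 2.** *There is a constant $C>0$ such that the following holds. Assume $s\log p\le n$ and $1\le k\le n/4$, and put*
$$
v_k=(Ck^4\gamma)^{k+1}\,\frac{s\log p}n .
$$
*Then, for every $\Omega_0\in\mathcal M$,*
$$
\mathbb E\|\hat K-\Omega_0\|_2^2\le\mathcal A(\Omega_0)+C\rho^{2k}\min\{s,\mathcal A(\Omega_0)\}+v_k. \tag{3}
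$$
*If in addition $\rho^{-2k}\ge C\gamma$, then*
$$
\mathbb E\|\hat\Omega_k-\Omega_0\|_2^2\le\mathcal A(\Omega_0)+v_k. \tag{4}
$$

**Remark 1.** A polynomial of degree $k$ leaves a squared bias of order $\rho^{2k}h_{\hat K}^2$, and the dense correction gains a multiple of $h_{\hat K}^2/\gamma$. These balance at $k\approx(\log\gamma)/\kappa$. Estimating moments of this degree multiplies the variance by about $\gamma^k=\exp\{(\log\gamma)^2/\kappa\}$. Theorem 1 applies up to essentially the same degree.

### 3.3 The optimal remainder

**Theorem 3.** *Let $n\to\infty$ with $\varepsilon_0$ fixed. For (i), and for the upper bounds in (ii) and (iii), assume $s\log p\le n$.*

*(i) If $p=O(n)$, then $\mathcal R\asymp s\log p/n$.*

*(ii) If $\gamma\to\infty$ and $L=\min\{\log\gamma,\sqrt{\kappa\log n}\}$, then eventually*
$$
\frac sn\exp\Big\{\frac{L^2}\kappa-CL\log L\Big\}\le\mathcal R\le\frac{s\log p}n\exp\Big\{\frac{L^2}\kappa+CL\log L\Big\}.
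$$

*(iii) If $\log^2\gamma\ge(1+\epsilon)\kappa\log n$ for a fixed $\epsilon>0$, and $\log\gamma=o(\log n)$, then*
$$
\mathcal R=s\exp\Big\{-(\kappa+o(1))\frac{\log n}{\log\gamma}\Big\}.
$$

*(iv) If $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, then $\mathcal R\asymp s$.*

Part (ii) and (2) give the formula in the abstract.

**Remark 2.** The obstruction appears when $p$ is only slightly larger than $n$. For $p=\lceil n\log n\rceil$, part (ii) shows that $n\mathcal R/s$ exceeds every fixed power of $\log p$.

The next corollary locates the point at which the leading constant must stay away from one.

**Corollary 1.** *(a) For every $\epsilon>0$ there is $\delta=\delta(\epsilon,\varepsilon_0)>0$ with the following property. If $n$ is large and $p\ge n^{1+\epsilon}$, then for every estimator there is $\Omega_0\in\mathcal M$ with*
$$
\mathbb E\|\hat\Omega-\Omega_0\|_2^2\ge(1+\delta)\mathcal A(\Omega_0)+\delta s .
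$$
*If $s\ge2$, this $\Omega_0$ can be taken with unit diagonal.*

*(b) If $p=n^{1+o(1)}$ and $s\log p\le n$, then some estimator satisfies, uniformly over $\mathcal M$,*
$$
\mathbb E\|\hat\Omega-\Omega_0\|_2^2\le(1+o(1))\mathcal A(\Omega_0)+s\,n^{-1+o(1)} .
$$

## 4 Conclusion

For truths with bounded spectrum, the extent to which (1) can be sharpened is governed by $p/n$. If this ratio is bounded and $s\log p\le n$, leading constant one costs nothing in rate. If $p\ge n^{1+\epsilon}$, a sharp inequality cannot improve in order on the guarantee of the identity matrix.

Some questions remain. Our bounds do not decide whether the remainder $s\log p/n$ is attainable when $\gamma\to\infty$ with $\log^2\gamma\le\kappa\log\log n$. For truths with unit diagonal, the constants in the upper and lower exponents differ. We also do not know whether (4) can be attained in polynomial time or by a horseshoe posterior.

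## Appendix A. Proofs

We use three standard facts.

**(F1)** Let $X$ be an $N_1\times N_2$ standard Gaussian matrix and $t\ge0$. Each of the events
$$
s_{\max}(X)>\sqrt{N_1}+\sqrt{N_2}+t,\qquad s_{\min}(X)<|\sqrt{N_1}-\sqrt{N_2}|-t
$$
has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F2)** Let $\mu$ have density proportional to $e^{-U}$ on a convex body, where $U$ is smooth and $\nabla^2U\succeq I/2$. For smooth $f$, and for $\nu$ with a smooth positive density with respect to $\mu$,
$$
\operatorname{Var}_\mu f\le2\,\mathbb E_\mu\|\nabla f\|_2^2,\qquad\mathcal K(\nu,\mu)\le\mathbb E_\nu\Big\|\nabla\log\frac{\mathrm d\nu}{\mathrm d\mu}\Big\|_2^2 .
$$
These are the Brascamp–Lieb and Bakry–Émery inequalities; see Bobkov and Ledoux (2000).

**(F3)** For an absolute constant $C_0$, at least three quarters of the matrices in $\{-1,1\}^{d\times d}$ have operator norm at most $C_0\sqrt d$ (Vershynin, 2018, Theorem 4.4.5).

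### A.1 Proof of Theorem 1

We choose a small constant $c_1$, then a much smaller constant $c_2$, and assume
$$
k^8\rho^{-2k}\le c_2\gamma. \tag{5}
$$
The constants $c,C$ below do not depend on $c_1$ or $c_2$. Condition (5) implies $k\le C\log p$ and $p\ge1/c_2$, so $p$ may be assumed large.

**Step 1: nodes and weights.** Put $\rho_1=\rho k/(k+1)$ and $\varepsilon_1=(1+\rho_1)/(1-\rho_1)$. The interval $[\varepsilon_1^{-1},\varepsilon_1]$ lies inside $[\varepsilon_0^{-1},\varepsilon_0]$, at distance at least $c/k$ from its endpoints. Let $\ell_0<\dots<\ell_k$ be the extremal points of $T_k$, transported affinely to $[\varepsilon_1^{-1},\varepsilon_1]$. Define
$$
w_j=\prod_{i\ne j}\frac{\ell_i}{\ell_i-\ell_j},\qquad x_j=\ell_j^{-1}-1,\qquad\sigma_j=\operatorname{sign}(x_j),
$$
with $\operatorname{sign}(0)=1$.

By Lagrange interpolation, $\sum_jw_jf(\ell_j)=f(0)$ for every polynomial $f$ of degree at most $k$. The $w_j$ alternate in sign. Taking for $f$ the constant $1$ and the transported $T_k$ gives
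$$
\sum_jw_j=1,\qquad\sum_j|w_j|=T_k\Big(\frac{\rho_1+\rho_1^{-1}}2\Big)\le\rho_1^{-k}\le e\rho^{-k}. \tag{6}
$$
Moreover,
$$
\phi(\lambda):=\sum_j\frac{w_j}{1+x_j\lambda}=\frac{(1-\lambda)^k}{\prod_j(1+x_j\lambda)}. \tag{7}
$$
Indeed, near $\lambda=1$ we have $(1+x_j\lambda)^{-1}=\sum_{i\ge0}(\lambda-1)^i\lambda^{-i-1}\ell_j^{i+1}$, so $\phi$ vanishes to order $k$ at $1$. Its numerator has degree at most $k$, and $\phi(0)=1$.

**Step 2: the sparse matrices.** Set
$$
\beta=\frac{c_1\rho^{2k}}{k^6},\qquad a^2=\min\Big\{\Big(\frac{c_1}k\Big)^k\frac{\gamma^{k-1}}n,\ \beta\Big\},\qquad d=\min\{\lfloor\sqrt s\rfloor,\lfloor\beta/a^2\rfloor\}.
$$
Put $r=\lfloor s/d^2\rfloor$, $q=rd^2$ and $m=2rd$. Then $s/2\le q\le s$, $m\le2s$ and $a^2d\le\beta$. We claim that
$$
a^2p\ge\frac{c_1}{c_2}k^2,\qquad\frac{rk^2}p\le\frac{3c_2}{c_1}a^2. \tag{8}
$$
The first bound follows from $a^2p\ge\min\{(c_1\gamma/k)^k,\gamma\beta\}$ and (5). If $d=\lfloor\sqrt s\rfloor$, then $r\le3$ and the second bound follows from the first. Otherwise $d\ge\beta/(2a^2)$, so $r\le2na^2/\beta$, and we use $\gamma\beta\ge(c_1/c_2)k^2$.

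Let $E$ be the projection onto the first $m$ coordinates. Let $\mathcal G$ be the set of $p\times p$ matrices supported on these coordinates and block diagonal there, with $r$ blocks of the form
$$
\begin{pmatrix}0&N\\N^\top&0\end{pmatrix},\qquad N\in\{-1,1\}^{d\times d},\quad\|N\|_{\rm op}\le C_0\sqrt d .
$$
All members of $\mathcal G$ have the same $q$ edges. By (F3), $|\mathcal G|\ge(3/4)^r2^q\ge(3/2)^q$. For small $c_1$, the matrix $\Omega_A=I+aA$ belongs to $\mathcal S$ for every $A\in\mathcal G$.

For $A\in\mathcal G\cup\{0\}$, define
$$
b_j=C_0a\sqrt d\,|w_j|,\qquad\Gamma_j=b_jE+\sigma_jaw_jA,\qquad b_*=\sum_j\sigma_jb_j,\qquad b=\sum_jb_j .
$$
Then $0\preceq\Gamma_j\preceq2b_jE$, so $\Gamma_j=B_jB_j^\top$ for some $B_j\in\mathbb R^{p\times m}$. By (6),
$$
\sum_j\sigma_j\Gamma_j=b_*E+aA,\qquad b\le Ca\sqrt d\,\rho^{-k}\le C\sqrt{c_1}\,k^{-3}. \tag{9}
$$

**Step 3: a joint law for the data and the truth.** For $G=(G_0,\dots,G_k)$ with $G_j\in\mathbb R^{p\times m}$, put
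$$
H_j=B_j+\sqrt{|x_j|/p}\;G_j,\qquad\Omega(G)=I-b_*E+\sum_j\sigma_jH_jH_j^\top .
$$
Both $\Omega(G)-I$ and $\Omega(G)-\Omega_A$ have rank at most $m(k+2)$. Consider the convex body
$$
\mathcal Y=\{Y\in\mathbb R^{n\times p}:\|Y\|_{\rm op}^2\le(1+\varepsilon_0^{-1})p\}.
$$
Let $Q_A$ be the law of $(Y,G)$ with density proportional to
$$
\mathbf 1_{\mathcal Y}(Y)\exp\Big\{-\tfrac12\operatorname{tr}\big(Y\Omega(G)Y^\top\big)-\tfrac12\sum_j\|G_j\|_2^2\Big\}.
$$

Write $S=Y^\top Y/p$, $W=YY^\top/p$ and $R_j=(I+x_jS)^{-1}$. On $\mathcal Y$, the eigenvalues of $I+x_jS$ and $I+x_jW$ lie in $[\varepsilon_0^{-2},C]$. In particular, $Q_A$ is well defined.

Complete the square in $G_j$. Conditionally on $Y$,
$$
H_j=R_jB_j+\sqrt{|x_j|/p}\;R_j^{1/2}Z_j, \tag{10}
$$
where the $Z_j$ are independent standard Gaussian $p\times m$ matrices. The marginal law $\mu_A$ of $Y$ has density proportional to $\mathbf 1_{\mathcal Y}\exp\{-\frac12\|Y\|_2^2-V_A\}$, where
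$$
V_A=\frac m2\sum_j\log\det(I+x_jS)+\frac p2\sum_j\sigma_j\langle\Gamma_j,SR_j\rangle-\frac p2b_*\langle E,S\rangle .
$$
By the definitions of $\Gamma_j$ and $\phi$,
$$
V_A-V_0=\frac{pa}2\langle A,S\phi(S)\rangle=\frac a2\operatorname{tr}\big(YAY^\top\phi(W)\big). \tag{11}
$$

**Step 4: comparison with the Gaussian model.** Call $G$ *good* if $\Omega(G)\in\mathcal M$. We first show that
$$
Q_A(G\text{ is not good})\le e^{-\sqrt p}. \tag{12}
$$

Fix $Y\in\mathcal Y$ and let $P$ project onto its row space. Then $R_j^{1/2}-I=(R_j^{1/2}-I)P$. Apply (F1), with $t=c_1\sqrt p/k^2$, to $[Z_0,\dots,Z_k]$ and to each $PZ_j$. Outside an event of probability at most $(k+3)e^{-t^2/2}\le e^{-\sqrt p}$, we obtain
$$
\big\|p^{-1/2}[R_0^{1/2}Z_0,\dots,R_k^{1/2}Z_k]-[O_0,\dots,O_k]\big\|_{\rm op}\le C(k\gamma^{-1/2}+c_1/k)
$$
for a matrix $[O_0,\dots,O_k]$ with orthonormal columns. Also $\|[R_0B_0,\dots,R_kB_k]\|_{\rm op}^2\le Cb$. Hence, by (5), (9) and (10),
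$$
\Big\|\Omega(G)-I-\sum_jx_jO_jO_j^\top\Big\|_{\rm op}\le C\big(k\gamma^{-1/2}+c_1/k+\sqrt b\big)\le Cc_1^{1/4}/k .
$$
The eigenvalues of $I+\sum_jx_jO_jO_j^\top$ lie in $[\varepsilon_1^{-1},\varepsilon_1]$. This proves (12) for small $c_1$.

Given a good $G$, the law of $Y$ under $Q_A$ is $P_\Omega^n$ conditioned on $\mathcal Y$, where $\Omega=\Omega(G)$. Let $\Pi$ project onto the range of $\Omega-I$, which has dimension $\nu\le6kn$. Under $P_\Omega^n$, the matrix $Y(I-\Pi)$ is a standard Gaussian $n\times(p-\nu)$ matrix in a suitable basis. The norm of $Y\Pi$ is at most $\sqrt{\varepsilon_0}$ times that of a standard Gaussian $n\times\nu$ matrix.

Put $\xi=\|W-I\|_{\rm op}$. By (F1), with $P_\Omega^n$-probability at least $1-3e^{-t^2/2}$,
$$
\xi\le C\big(\sqrt{k/\gamma}+t/\sqrt p+t^2/p\big).
$$
Taking $t=2p^{1/4}$, and separately integrating the tail, gives
$$
P_\Omega^n(\mathcal Y^c)\le e^{-\sqrt p},\qquad(\mathbb E_\Omega\,\xi^{4k})^{1/(4k)}\le C\sqrt{k/\gamma}. \tag{13}
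$$

**Step 5: the data say little about $A$.** We first check that $\mu_A$ is strongly log-concave. Differentiate along a line $Y+tU$ with $\|U\|_2=1$. On $\mathcal Y$ we have $\|\dot S\|_2\le C/\sqrt p$, and $\ddot S$ has nuclear norm at most $2/p$. Furthermore,
$$
(SR_j)''=R_j\ddot SR_j-2x_jR_j\dot SR_j\dot SR_j,
$$
$$
(\log\det(I+x_jS))''=x_j\operatorname{tr}(R_j\ddot S)-x_j^2\operatorname{tr}(R_j\dot SR_j\dot S).
$$
The first expression has nuclear norm at most $C/p$, and the second has absolute value at most $C/p$. Thus $|V_A''|\le C(mk/p+b)\le1/2$, and (F2) applies to every $\mu_A$, including $\mu_0$.

The law $\mu_A$ is invariant under $Y\mapsto-Y$, so it is centred. The first inequality in (F2) then gives, for every fixed matrix $N$,
$$
\mathbb E_{\mu_A}\|YN\|_2^2\le2n\|N\|_2^2. \tag{14}
$$

On $\mathcal Y$ we have $\xi\le1$ and $\|\dot W\|_2\le C/\sqrt p$. The product form in (7) and the product rule yield
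$$
\|\phi(W)\|_{\rm op}\le C^k\xi^k,\qquad\|(\phi(W))'\|_2\le C^k\xi^{k-1}/\sqrt p .
$$
Since $\|YAY^\top\|_2\le\sqrt{2p}\,\|YA\|_2$, differentiating (11) gives
$$
\|\nabla(V_A-V_0)\|_2^2\le C^ka^2f(Y),\qquad f(Y):=\xi^{2k-2}\|YA\|_2^2 .
$$

For good $G$, we have $\mathbb E_\Omega\|YA\|_2^4\le C(nq)^2$. By Cauchy–Schwarz and (13), $\mathbb E_\Omega f\le C(Ck/\gamma)^{k-1}nq$. Conditioning on $\mathcal Y$ at most doubles this bound. By (12), the other values of $G$ contribute at most $4pq\,e^{-\sqrt p}$ to $\mathbb E_{\mu_A}f$. This is at most $4nq\gamma^{1-k}$, because $k\log\gamma\le C\log^2p\le\sqrt p$. The second inequality in (F2) now gives
$$
\mathcal K(\mu_A,\mu_0)\le(Ck)^ka^2n\gamma^{1-k}q\le(Cc_1)^kq\le q/25. \tag{15}
$$

**Step 6: the dense part cannot be predicted.** By (9) and (10),
$$
D_A(Y):=\mathbb E_{Q_A}[\Omega(G)\mid Y]-\Omega_A=\sum_j\sigma_j(R_j\Gamma_jR_j-\Gamma_j)+\frac mp\sum_jx_jR_j .
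$$
Since $R_j-I=-x_jR_jS$, we have $\|R_j\Gamma_jR_j-\Gamma_j\|_2\le C\|Y\Gamma_j\|_2/\sqrt p$. Use (14), the bound $\|\Gamma_j\|_2\le2b_j\sqrt m$, and Minkowski's inequality. Then use $md=2q$ and $m^2=4qr$. This gives
$$
\mathbb E_{\mu_A}\|D_A\|_2^2\le C\Big(\frac{mb^2}\gamma+\frac{m^2k^2}p\Big)\le Cq\Big(\frac{a^2\rho^{-2k}}\gamma+\frac{rk^2}p\Big)\le\frac{a^2q}{40}. \tag{16}
$$
The last inequality follows from (5) and (8) when $c_2/c_1$ is small.

**Step 7: conclusion.** Projection onto the convex set $\mathcal M$ cannot increase the loss, so assume $\hat\Omega\in\mathcal M$. Draw $A$ uniformly from $\mathcal G$, and then draw $(Y,G)$ from $Q_A$. Let $\chi$ be the number of edges on which $\hat\Omega(Y)$ and $A$ have different signs.

If $A$ were independent of $Y\sim\mu_0$, then $4^{-\chi}$ would have mean at most $(5/4)^q/|\mathcal G|\le(5/6)^q$. The Donsker–Varadhan inequality and (15) therefore give
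$$
-(\log4)\,\mathbb E\chi\le q/25+q\log(5/6).
$$
Hence $\mathbb E\chi\ge q/10$, and $\mathbb E\|\hat\Omega-\Omega_A\|_2^2\ge2a^2\,\mathbb E\chi\ge a^2q/5$.

Consider the excess loss
$$
\begin{aligned}
\Lambda&=\|\hat\Omega-\Omega(G)\|_2^2-\|\Omega_A-\Omega(G)\|_2^2\\
&=\|\hat\Omega-\Omega_A\|_2^2-2\langle\hat\Omega-\Omega_A,\Omega(G)-\Omega_A\rangle .
\end{aligned}
$$
Conditioning on $(A,Y)$ and using (16), we obtain
$$
\mathbb E\Lambda\ge\tfrac12\mathbb E\|\hat\Omega-\Omega_A\|_2^2-2\,\mathbb E\|D_A\|_2^2\ge a^2q/20 .
$$

It remains to pass to the Gaussian model. By (10) and (F1), $\mathbb E\|H_j\|_{\rm op}^4\le C$, so $\mathbb E\Lambda^2\le Ck^2p^2\le Cp^3$. By (12), restricting to good $G$ changes $\mathbb E\Lambda$ by at most $Cp^{3/2}e^{-\sqrt p/2}$. For good $G$ we have $|\Lambda|\le\varepsilon_0^2p$ for every $Y$. By (13), replacing the conditional law of $Y$ with $P_{\Omega(G)}^n$ costs at most $Cpe^{-\sqrt p}$. Since $a^2\ge1/p$ by (8), the two errors total at most $a^2q/40$.

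Thus there are $A\in\mathcal G$ and $\Omega_0=\Omega(G)\in\mathcal M$ such that
$$
\mathbb E_{\Omega_0}\|\hat\Omega-\Omega_0\|_2^2\ge\|\Omega_A-\Omega_0\|_2^2+a^2s/80 .
$$
Finally, $\mathcal A(\Omega_0)\le\|\Omega_A-\Omega_0\|_2^2\le\varepsilon_0^2m(k+2)\le Cks$. ∎

**Proof of Proposition 1.** Put $\bar p=\lfloor p/2\rfloor$ and $\tau=(1-\varepsilon_0^{-1})/2$. For a symmetric $\bar p\times\bar p$ matrix $T$ with $\|T\|_{\rm op}\le2\tau$, the matrix
$$
\Psi(T)=\begin{pmatrix}I&T\\T&I\end{pmatrix}
$$
has unit diagonal and spectrum in $[\varepsilon_0^{-1},\varepsilon_0]$. If $p$ is odd, append an independent standard coordinate. It only randomizes the estimator and can be averaged out.

Stack the left and right halves of $Y$ into $X\in\mathbb R^{2n\times\bar p}$. Let $J$ be the permutation matrix that exchanges the two groups of $n$ rows. Then
$$
\operatorname{tr}(Y\Psi(T)Y^\top)=\|X\|_2^2+\langle T,X^\top JX\rangle .
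$$
We run the preceding proof with $(X,2n,\bar p,\lfloor s/2\rfloor,\bar\rho)$ in place of $(Y,n,p,s,\rho)$. In the density of $Q_A$ we use this quadratic form, with $T=\Omega(G)-I$. The changes are as follows.

*Step 1.* For $0\le j\le2k$, take
$$
x_j=\tau\cos\frac{j\pi}{2k},\qquad w_j=\frac{(x_j^2-1)^k}{\prod_{i\ne j}(x_j-x_i)}.
$$
The partial fraction expansion of $(z^2-1)^k/\prod_j(z-x_j)$, evaluated at $z=-1/\lambda$, gives
$$
\phi(\lambda)=\frac{(1-\lambda^2)^k}{\prod_j(1+x_j\lambda)}.
$$
In particular $\sum_jw_j=1$. The sum $\sum_j\prod_{i\ne j}|x_j-x_i|^{-1}$ is the leading coefficient of $T_{2k}(x/\tau)$. Hence $\sum_j|w_j|\le(2/\tau)^{2k}=\bar\rho^{-k}$.

*Step 3.* Now $S=X^\top JX/\bar p$ and $W=XX^\top/\bar p$. On $\mathcal Y$, both $x_jS$ and $x_jWJ$ have operator norm at most $1/2$. Formula (10) and the formula for $V_A$ are unchanged. Formula (11) becomes
$$
V_A-V_0=\tfrac a2\operatorname{tr}\big(XAX^\top J\phi(WJ)\big).
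$$

*Step 4.* Call $G$ good if $\|T\|_{\rm op}\le2\tau$. Since $|x_j|\le\tau$, the same approximation proves (12). Let $\Pi$ project onto the range of $T$. Under $P^n_{\Psi(T)}$, the matrix $X(I-\Pi)$ is again standard Gaussian. The norm of $X\Pi$ is at most $C$ times that of a standard Gaussian $n\times2\nu$ matrix. So (13) holds.

*Steps 5 and 6.* We have $\|I-(WJ)^2\|_{\rm op}\le3\xi$, so $\phi(WJ)$ and its derivative obey the bounds used for $\phi(W)$. The other estimates are unchanged because $J$ is orthogonal.

*Step 7.* Project $\hat\Omega$ onto the convex set $\{\Psi(T):\|T\|_{\rm op}\le2\tau\}$. The map $\Psi$ doubles squared distances, and $\Psi(aA)$ has $2q\le s$ edges. The conclusion follows as before. ∎

### A.2 Proof of Theorem 2

Put
$$
\zeta=\max_{1\le j\le k+1}|S_1\cdots S_j-\Sigma_0^j|_*.
$$
By the definition of $\Omega'$, we have $|(\Omega')^{-j}-\Sigma_0^j|_*\le2\zeta$ for $j\le k+1$.

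**Step 1: linear functionals of $\Omega'$.** Let
$$
\psi(x)=T_k\Big(\frac{\varepsilon_0+\varepsilon_0^{-1}-2x}{\varepsilon_0-\varepsilon_0^{-1}}\Big)\Big/\,T_k\Big(\frac{\rho+\rho^{-1}}2\Big).
$$
Then $\psi(0)=1$, and $|\psi|\le2\rho^k$ on $[\varepsilon_0^{-1},\varepsilon_0]$. All roots of $\psi$ lie in that interval. So $g(x)=(1-\psi(x))/x$ is a polynomial of degree $k-1$ whose coefficients have absolute sum at most $(1+\varepsilon_0)^k$.

For $\Omega\in\mathcal M$, $\Sigma=\Omega^{-1}$ and $K\in\mathcal N_2$, define
$$
F_K(\Omega)=2K-K\Sigma K+(I-K\Sigma)g(\Sigma)(I-\Sigma K).
$$
Expanding the products shows that
$$
\Omega-F_K(\Omega)=(\Omega-K)\Sigma\psi(\Sigma)(\Omega-K),\qquad G_K(\Omega)=(\Omega-K)\Sigma^2(\Omega-K).
$$
Therefore $\pm(\Omega-F_K(\Omega))\preceq2\varepsilon_0\rho^kG_K(\Omega)$. Splitting $M\in\mathcal U$ into its positive and negative parts gives
$$
|\langle M,\Omega-F_K(\Omega)\rangle|\le2\varepsilon_0\rho^kh_K(\Omega). \tag{17}
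$$

Up to terms free of $\Omega$, both $\langle M,F_K(\Omega)\rangle$ and $\langle M,G_K(\Omega)\rangle$ are linear combinations of the numbers $\langle N,\Sigma^j\rangle$. Here $j\le k+1$, the matrix $N$ is one of $M,KM,MK,KMK$, and the coefficients have absolute sum at most $C^k$. So, with $\zeta'=C^k\zeta$,
$$
|\langle M,F_K(\Omega')-F_K(\Omega_0)\rangle|\le\zeta',\qquad|\langle M,G_K(\Omega')-G_K(\Omega_0)\rangle|\le\zeta'. \tag{18}
$$
In particular $|h_K(\Omega')-h_K(\Omega_0)|\le\zeta'$. Applying (17) at $\Omega'$ and at $\Omega_0$ gives, for every $K\in\mathcal N_2$,
$$
\max_{M\in\mathcal U}|\langle M,\Omega'-\Omega_0\rangle|\le C\zeta'+C\rho^kh_K(\Omega_0). \tag{19}
$$

**Step 2: the sparse matrix.** Let $K_0\in\mathcal N$ be nearest to $\Omega_0$, so that $\|K_0-\Omega_0\|_2^2\le\mathcal A(\Omega_0)+C/p$. Compare $\hat K$ with $(K_0+K_1)/2$ in the criterion defining $\hat K$. The parallelogram identity gives
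$$
\begin{aligned}
\|\Omega'-\hat K\|_2^2-\|\Omega'-K_0\|_2^2&\le-\tfrac18\|K_0-K_1\|_2^2-\tfrac12\|\hat K-K_1\|_2^2\\
&\le-\tfrac1{10}\|\hat K-K_0\|_2^2 .
\end{aligned}
$$
Replacing $\Omega'$ with $\Omega_0$ adds $2\langle\Omega_0-\Omega',K_0-\hat K\rangle$ to the left side. Maximize over the value of $\|\hat K-K_0\|_2$ and use (19). For every $K\in\mathcal N_2$,
$$
\|\hat K-\Omega_0\|_2^2\le\|K_0-\Omega_0\|_2^2+C\zeta'^2+C\rho^{2k}h_K(\Omega_0)^2. \tag{20}
$$

Each $M\in\mathcal U$ has $\|M\|_2=1$ and rank at most $6s$, so $\operatorname{tr}|M|\le\sqrt{6s}$. Also $\|G_K(\Omega_0)\|_{\rm op}\le C$ and $\|G_K(\Omega_0)\|_2\le C\|K-\Omega_0\|_2$. Hence
$$
h_K(\Omega_0)^2\le C\min\{s,\|K-\Omega_0\|_2^2\}.
$$
Taking $K=K_0$ in (20) and using Lemma 1 below proves (3).

**Step 3: the dense correction.** Let $\mathbb E_0$ denote expectation over $S_0$ alone. Put $\Delta=\Omega_0-\hat K$ and $H=\hat M(I-\hat KS_0)$. Then $\mathbb E_0H=\hat M\Delta\Sigma_0$. Since $\hat M\succeq0$, (18) gives
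$$
\mathbb E_0\langle H,\Delta\rangle=\langle\hat M,\Delta\Sigma_0\Delta\rangle\ge\varepsilon_0^{-1}\langle\hat M,G_{\hat K}(\Omega_0)\rangle\ge\varepsilon_0^{-1}(\hat h-\zeta').
$$
If $S_0$ uses $n_0\ge n/2$ rows, then
$$
\mathbb E_0S_0^2=(1+n_0^{-1})\Sigma_0^2+n_0^{-1}\operatorname{tr}(\Sigma_0)\Sigma_0\preceq4\varepsilon_0^2\gamma I .
$$
It follows that $\mathbb E_0\|H\|_2^2\le10\varepsilon_0^4\gamma$. Expanding the square, and using $|\hat h-h_{\hat K}(\Omega_0)|\le\zeta'$, we obtain
$$
\mathbb E_0\|\hat\Omega_k-\Omega_0\|_2^2\le\|\Delta\|_2^2-\frac{\hat h^2-2\hat h\zeta'}{10\varepsilon_0^6\gamma}\le\|\Delta\|_2^2-\frac c\gamma h_{\hat K}(\Omega_0)^2+C\zeta'^2 .
$$
Now use (20) with $K=\hat K$. The total coefficient of $h_{\hat K}(\Omega_0)^2$ is $C\rho^{2k}-c/\gamma$, which is nonpositive under the assumption for (4). Lemma 1 completes the proof. ∎

**Lemma 1.** *Under the assumptions of Theorem 2, $\mathbb E\zeta^2\le(Ck^4\gamma)^{k+1}s\log p/n$.*

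*Proof.* Put $u=2s\log p\in[2,2n]$, and note that $n'\ge n/(8k)$. Let $Y_i$ be the $i$th group of rows. Put $P_0=I$ and $P_l=S_1\cdots S_l$. For $1\le l\le k$,
$$
P_l=(n')^{-l}\,Y_1^\top(Y_1Y_2^\top)\cdots(Y_{l-1}Y_l^\top)Y_l .
$$

Let $u'=u(k+1)\le4kn$. By (F1), the $L^{u'}$ norm of $\|Y_i\|_{\rm op}$ is at most $C\sqrt{kp}$. Given $Y_i$, the norm $\|Y_iY_{i+1}^\top\|_{\rm op}$ is at most $\sqrt{\varepsilon_0}\|Y_i\|_{\rm op}$ times that of a standard Gaussian $n'\times n'$ matrix. Its $L^{u'}$ norm is therefore at most $Ck\sqrt{pn}$. Hölder's inequality gives
$$
\big\|\,\|P_l\|_{\rm op}\big\|_{L^u}\le(Ck^2)^l\gamma^{(l+1)/2}.
$$

For fixed $N'$ and $y\sim P_{\Omega_0}$, the centred quadratic form $y^\top N'y-\langle N',\Sigma_0\rangle$ has subexponential norm at most $C\|N'\|_2$. Bernstein's inequality gives
$$
\|\langle N',S_i-\Sigma_0\rangle\|_{L^u}\le C\|N'\|_2\big(\sqrt{u/n'}+u/n'\big)\le Ck\|N'\|_2\sqrt{u/n}.
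$$
Apply this bound, conditionally on $P_{i-1}$, to each term of
$$
P_j-\Sigma_0^j=\sum_{i=1}^jP_{i-1}(S_i-\Sigma_0)\Sigma_0^{j-i}.
$$
For $\|N\|_2\le\varepsilon_0^2$ and $j\le k+1$, we get
$$
\|\langle N,P_j-\Sigma_0^j\rangle\|_{L^u}\le(Ck^2\sqrt\gamma)^{k+1}\sqrt{u/n}.
$$
The variable $\zeta$ is a maximum of at most $e^{Cu}$ such terms in absolute value. Taking this maximum multiplies the $L^u$ bound by at most $e^C$. ∎

### A.3 Proof of Theorem 3

*(i)* The upper bound is (4) with a fixed $k$.

The lower bound is the usual well-specified Fano argument. For large $n$ we have $s\le p/4$, so there are at least $(p/2)^s$ injections $f:\{1,\dots,s\}\to\{s+1,\dots,p\}$. At most $2^sp^{s/2}$ of them lie within Hamming distance $s/2$ of a given one. We can thus select at least $(\sqrt p/4)^s$ injections at mutual distance more than $s/2$. Put
$$
\Omega_f=I+a\sum_{i\le s}\big(e_ie_{f(i)}^\top+e_{f(i)}e_i^\top\big),\qquad a^2=c\,\frac{\log p}n .
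$$
For small $c$, these matrices lie in $\mathcal S$. Their squared distances are at least $sa^2$, and $\mathcal K(P_{\Omega_f}^n,P_I^n)\le Cnsa^2$. Fano's inequality gives $\mathcal R\ge cs\log p/n$.

*(ii)* Take $k=\lfloor(L-9\log L)/\kappa\rfloor$. Then $k^8\rho^{-2k}\le Ce^L/L=o(\gamma)$, so Theorem 1 applies. The first term of its minimum is at least $n^{-1}\exp\{L^2/\kappa-CL\log L\}$. The second is at least $e^{-2L}\ge n^{-1}\exp\{L^2/\kappa-2L\}$. This proves the lower bound.

If $L=\log\gamma$, the upper bound follows from (4) with $k=\lceil(L+\log C)/\kappa\rceil$. Otherwise $e^{L^2/\kappa}=n$, and it follows from (2).

*(iii)* Put $x=\log n/\log\gamma$. Then $x\to\infty$, $x=o(\log n)$ and $\kappa x\le(\log\gamma)/(1+\epsilon)$. Fix $0<\eta<\min\{\epsilon,1\}$.

Theorem 1 applies with $k=\lceil(1+\eta)x\rceil$, and the first term of its minimum is $n^{\eta+o(1)}$. Hence
$$
\mathcal R\ge s\exp\{-(1+\eta+o(1))\kappa x\}.
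$$
With $k=\lfloor(1-\eta)x\rfloor$ we have $v_k=sn^{-\eta+o(1)}$, so (3) gives
$$
\mathcal R\le s\exp\{-(1-\eta+o(1))\kappa x\}.
$$
Let $\eta\downarrow0$.

*(iv)* Apply Theorem 1 with the fixed value $k=\lceil1/\epsilon\rceil+1$, for which $\gamma^{k-1}\ge n$. The upper bound is (2). ∎

**Proof of Corollary 1.** For (a), take $k$ as in (iv). Theorem 1, or Proposition 1, provides $\Omega_0$ with $\mathcal A(\Omega_0)\le Cks$ and risk at least $\mathcal A(\Omega_0)+c_\epsilon s$, where $c_\epsilon>0$ depends only on $\epsilon$ and $\varepsilon_0$. Take $\delta=c_\epsilon/(1+Ck)$.

For (b), use (3) with $k\to\infty$ so slowly that $k\log(k\gamma)=o(\log n)$. ∎
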